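\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\Hs}{\mathcal H^{\mathrm{sym}}}
\newcommand{\CC}{\mathfrak C}
\newcommand{\1}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\nn}[1]{\|#1\|_{\mathcal N}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assA}{Assumption A}
\newtheorem*{assB}{Assumption B}
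\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Empirical spectral processes for\\ weak white noise and nonlinear time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the function-indexed integrated periodogram of a stationary multivariate time series which is a possibly nonlinear function of i.i.d.\ innovations. We assume a finite fourth moment and $\sum_\ell\ell^{-1/2}\nu_\ell<\infty$, where $\nu_\ell$ is the $L^4$-error caused by keeping only the innovations within distance $\ell$. This covers ARMA models driven by a weak white noise with these two properties. We give a metric condition on the index class under which the empirical spectral process converges to a Gaussian process. If the spectral density is positive definite, the condition is also necessary among $L^2$-bounded classes of symmetric functions. Among these classes, the functional central limit theorem therefore holds exactly when it holds for Gaussian white noise. We also prove a Bernstein inequality of the same form as in the Gaussian case, valid for all index functions on a single event, with a constant depending on the probability of that event. The summability condition on $\nu_\ell$ is optimal. For general martingale difference noise the comparison with the Gaussian case fails, even if all moments exist. Applications to goodness-of-fit statistics and lag-window estimators are given.
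\end{abstract}

\noindent\emph{Keywords:} Bernstein inequality, empirical spectral process, functional central limit theorem, generic chaining, near-epoch dependence, periodogram, weak ARMA process

\section{Introduction}

Many procedures of time series analysis use the data only through weighted integrals of the periodogram. Sample autocovariances, lag-window estimators, the Whittle likelihood and the Grenander--Rosenblatt statistic are of this kind. Their analysis calls for limit theorems which are uniform in the weight function.

Let $Y=(Y_t)_{t\in\Z}$ be a centered stationary process in $\R^m$ with spectral density $f$ and periodogram
\[
I_n(\omega)=\frac1{2\pi n}\sum_{s,t=1}^nY_sY_t^\top e^{-i(s-t)\omega},\qquad\omega\in[-\pi,\pi].
\]
The empirical spectral process indexed by a class $\G$ of square-integrable matrix functions is
\[
E_n(g):=\sqrt n\int_{-\pi}^{\pi}\tr\big(g(\omega)(I_n(\omega)-f(\omega))\big)\,d\omega,\qquad g\in\G .
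\]
We ask for which classes $E_n$ converges weakly to a Gaussian process, and how the answer depends on the law of $Y$.

The known sufficient conditions trade the size of $\G$ against assumptions on $Y$. Let $N(\varepsilon)$ denote the $L^2$-covering numbers of $\G$. \citet{Da88} requires $\int_0^1\log^2N(\varepsilon)\,d\varepsilon<\infty$ and bounds on the cumulant spectra of all orders. \citet{MN} work with four moments, for univariate linear processes and under a stronger entropy condition. For Gaussian locally stationary processes, \citet{DP06} prove a Bernstein inequality and can use the integral of $\log N(\varepsilon)$. Whether this integral can be used without Gaussianity is asked in \citet[Remark~2.10]{DP09}. Nonlinear processes with finitely many moments are treated by \citet{BDL}, for a Sobolev ball $\G$. Tail bounds for their quadratic forms are given by \citet{XW} and \citet{ZW}. These bounds contain polynomial terms, which restrict the number of functions that can be handled simultaneously. The exponential bound of \citet{Ad} allows dependence, but its hypothesis forces subgaussian tails.

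Our starting point is \citet{FM}, who prove functional central limit theorems for sampled L\'evy-driven state space models. They point to two difficulties. First, they need either all moments or a small class $\G$. Second, their proofs rest on the independence of the noise, and they leave open the case of ARMA models driven by a weak white noise, that is, a noise which is uncorrelated but not independent. Such models arise from sampling, from aggregation and from conditional heteroscedasticity; see \citet{FZ}.

We remove both restrictions for processes with four moments which are near-epoch dependent on an i.i.d.\ sequence, in the sense of Assumption~A below. Theorem~\ref{thm:fclt} gives a condition on $\G$ which does not involve $Y$ and implies the functional central limit theorem. If $f$ is positive definite, it is also necessary among bounded classes of symmetric functions. The condition follows from $\int_0^1\log N(\varepsilon)\,d\varepsilon<\infty$. This gives the entropy integral asked for by Dahlhaus and Polonik, for these stationary processes and for index functions which do not depend on time. For uniformly bounded classes, $\log N(\varepsilon)=O(\varepsilon^{-\kappa})$ with $\kappa<2$ is enough.

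The assumption on the dependence is essential. Its rate cannot be weakened, even for bounded white noise. Moreover, we construct a martingale difference noise with moments of all orders and a class, admissible for Gaussian noise, on which the finite-dimensional distributions of $E_n$ converge and tightness fails.

Section~\ref{sec:prelim} introduces the processes and the function spaces. The main results are stated in Section~\ref{sec:main} and applied in Section~\ref{sec:appl}. Section~\ref{sec:proofs} contains their proofs. An auxiliary lemma, the entropy criteria and the counterexamples are proved in the Appendix.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and the Frobenius norm, and $A^H$ for the adjoint of $A$. For a random vector $\xi$ we put $\|\xi\|_{L^p}=(\E\|\xi\|^p)^{1/p}$. For a function $g$ on $[-\pi,\pi]$, $\|g\|_p$ is the norm of $\|g(\cdot)\|$ in $\mathcal L^p:=\mathcal L^p(d\omega/2\pi)$, and $d_p$ is the associated metric. The Fourier coefficients are $\wh g_h=\frac1{2\pi}\int_{-\pi}^\pi g(\omega)e^{-ih\omega}d\omega$. Covering numbers are denoted by $N(\varepsilon,\G,d)$. The constant $\CC$ depends at most on $m$, whereas constants $K$ may depend on further quantities. Their values can differ between occurrences.

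\section{Preliminaries}\label{sec:prelim}

\subsection{Nonlinear time series}

\begin{assA}
Let $(\eta_t)_{t\in\Z}$ be i.i.d.\ with values in a Polish space, and let $Y_t=F((\eta_{t+j})_{j\in\Z})$ for a measurable $\R^m$-valued function $F$.
\begin{itemize}
\item[(a)] $\E Y_0=0$ and $\E\|Y_0\|^4<\infty$.
\item[(b)] The numbers $\nu_\ell:=\|Y_0-\E[Y_0\mid\eta_{-\ell},\ldots,\eta_\ell]\|_{L^4}$ satisfy $\sum_{\ell\ge1}\ell^{-1/2}\nu_\ell<\infty$.
\end{itemize}
\end{assA}

In $L^2$, conditions of this type are classical for partial sums; see \citet{ML}. Put $\mathcal D=\{1,2,4,\ldots\}$. Since $\nu_{\ell'}\le2\nu_\ell$ for $\ell'\ge\ell$, condition (b) is equivalent to the finiteness of the norm
\[
\nn Y:=\|Y_0\|_{L^4}+\sum_{\ell\in\mathcal D}\sqrt\ell\,\nu_\ell .
\]

\begin{example}\label{ex:models}\mbox{}
\begin{itemize}
\item[(a)] Let $\delta_j$ be the $L^4$-norm of the change in $Y_0$ when $\eta_{-j}$ is replaced by an independent copy \citep{Wu}. Burkholder's inequality gives $\nu_\ell^2\le\CC\sum_{|j|>\ell}\delta_j^2$. Summing over dyadic blocks, we see that A(b) holds if $\sum_{j\ge1}\sup_{|i|\ge j}\delta_i<\infty$. The decay is geometric for many nonlinear models, among them GARCH processes with a finite fourth moment \citep{SW}.
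\item[(b)] If $(N_t)$ satisfies Assumption~A, then $\nn{N_{\cdot-j}}\le\CC(1+|j|)^{1/2}\nn N$. Hence $Y_t=\sum_j\Psi_jN_{t-j}$ satisfies Assumption~A whenever $\sum_j(1+|j|)^{1/2}\|\Psi_j\|<\infty$. The sampled state space models of \citet{FM} are of this form with i.i.d.\ $(N_t)$.
\end{itemize}
\end{example}

A process $X$ has \emph{range} $\ell$ if $X_t$ is a function of $\eta_{t-\ell},\ldots,\eta_{t+\ell}$. For $\ell\in\mathcal D$ define
\[
Y_t^{\le\ell}:=\E[Y_t\mid\eta_{t-\ell},\ldots,\eta_{t+\ell}],\qquad Y^{(1)}:=Y^{\le1},\qquad Y^{(\ell)}:=Y^{\le\ell}-Y^{\le\ell/2}\quad(\ell\ge2).
\]
Then $Y^{(\ell)}$ is centered and has range $\ell$, and
\begin{equation}\label{eq:dec}
Y_t=\sum_{\ell\in\mathcal D}Y_t^{(\ell)}\ \text{ in }L^4,\qquad\sum_{\ell\in\mathcal D}\sqrt\ell\,\|Y_0^{(\ell)}\|_{L^4}\le3\nn Y .
\end{equation}
The next lemma shows in particular that the bias of $E_n$ needs no separate assumption.

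\begin{lemma}\label{lem:bias}
Let Assumption A hold.
\begin{itemize}
\item[(a)] $Y$ has a continuous spectral density $f$. As $\ell\to\infty$ in $\mathcal D$, we have $\nn{Y-Y^{\le\ell}}\to0$, and the spectral density of $Y^{\le\ell}$ converges uniformly to $f$.
\item[(b)] $\sup_{\|g\|_2\le1}|\E E_n(g)|$ is at most $\CC\nn Y^2$ and tends to $0$ as $n\to\infty$.
\end{itemize}
\end{lemma}

\subsection{Function spaces}

Let $\HH_m$ be the space of square-integrable functions $g:[-\pi,\pi]\to\mathbb C^{m\times m}$ with real Fourier coefficients. The \emph{symmetric} functions form the subspace $\Hs_m:=\{g\in\HH_m:\wh g_{-h}=\wh g_h^\top\text{ for all }h\}$. Nothing is lost by these restrictions. A general $g$ equals $g_1+ig_2$ with $g_1,g_2\in\HH_m$, and $E_n(g)$ is unchanged when $g(\omega)$ is replaced by $(g(\omega)+g(-\omega)^\top)/2$. We call $\G$ \emph{bounded} if $\rho(\G):=\sup_{g\in\G}\|g\|_2<\infty$.

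Let $V_ng$ be the de la Vall\'ee Poussin mean of $g$. Its Fourier coefficients are $\min\{1,(2-|h|/n)_+\}\,\wh g_h$, and it is the convolution of $g$ with a kernel of $\mathcal L^1$-norm at most $3$. Thus
\begin{equation}\label{eq:V}
\|V_ng\|_2\le\|g\|_2,\qquad\|V_ng\|_\infty\le\min\{3\|g\|_\infty,\ 2\sqrt n\,\|V_ng\|_2\}.
\end{equation}
For a metric space $(S,d)$ and $\alpha\in\{1,2\}$, Talagrand's functional is
\[
\gamma_\alpha(S,d):=\inf\sup_{s\in S}\sum_{k\ge0}2^{k/\alpha}\operatorname{diam}A_k(s).
\]
The infimum runs over increasing sequences of partitions $\mathcal A_k$ of $S$ with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$, and $A_k(s)$ is the cell containing $s$. It is monotone in $S$ and bounded by $\CC\int_0^\infty(\log N(\varepsilon,S,d))^{1/\alpha}d\varepsilon$; see \citet{Ta14}. We measure the size of $\G$ at sample size $n$ by
\[
\chi_n(\G):=\rho(\G)+\gamma_2(V_n\G,d_2)+\frac1{\sqrt n}\,\gamma_1(V_n\G,d_\infty).
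\]
By \eqref{eq:V}, and because $V_n\HH_m$ has dimension less than $4m^2n$,
\begin{equation}\label{eq:crude}
\chi_n(\G)\le\rho(\G)+\CC\int_0^\infty\log N(\varepsilon,V_n\G,d_2)\,d\varepsilon\le\CC n\rho(\G).
\end{equation}

The functional $\chi_n$ corresponds to the heuristic that periodogram ordinates behave like independent exponential variables. Put $\omega_k=2\pi k/(16n)$ for $k=1,\ldots,16n$. Let the vector $t(p)$ list the real and imaginary parts of all entries of all matrices $p(\omega_k)$. With i.i.d.\ variables $\xi_j$ of density $e^{-|x|}/2$, define
\[
w_n(\G):=\frac1{\sqrt n}\,\E\sup_{g\in\G}\sum_jt_j(V_ng)\,\xi_j .
\]

\begin{lemma}\label{lem:tal}
For bounded $\G\subseteq\HH_m$ we have $\CC^{-1}\chi_n(\G)\le\rho(\G)+w_n(\G)\le\CC\chi_n(\G)$.
\end{lemma}
\begin{proof}
By \citet{Ta94}, see also \citet[Chapter~10]{Ta14}, $\E\sup_{t\in S}\sum_jt_j\xi_j$ equals $\gamma_2(S,\ell^2)+\gamma_1(S,\ell^\infty)$ up to universal factors, for every subset $S$ of a Euclidean space. Let $p$ be a trigonometric polynomial of degree less than $2n$. Then $\|t(p)\|^2=16n\|p\|_2^2$. Bernstein's inequality $\|p'\|_\infty\le2n\|p\|_\infty$ gives $\max_j|t_j(p)|\le\|p\|_\infty\le\CC\max_j|t_j(p)|$.
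\end{proof}

\section{The functional central limit theorem}\label{sec:main}

For $\delta>0$ let $\G_\delta:=\{g-g':g,g'\in\G,\ \|g-g'\|_2\le\delta\}$.

\begin{assB}
The class $\G\subseteq\HH_m$ is totally bounded with respect to $d_2$, and
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\chi_n(\G_\delta)=0 .
\]
\end{assB}

\begin{example}\label{ex:classes}
Each of the following conditions implies Assumption B.
\begin{itemize}
\item[(a)] $\int_0^1\log N(\varepsilon,\G,d_2)\,d\varepsilon<\infty$.
\item[(b)] $\sup_{g\in\G}\|g\|_\infty<\infty$ and $\log N(\varepsilon,\G,d_2)=O(\varepsilon^{-\kappa})$ for some $0<\kappa<2$.
\end{itemize}
Case (a) contains the classes (B2) and (B3) of \citet{FM}. Case (b) contains balls of functions of bounded variation and H\"older and Sobolev balls of order greater than $1/2$, and hence their norm-bounded classes (B1).
\end{example}

Our main result is the following.

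\begin{theorem}\label{thm:fclt}
Let Assumption A hold.
\begin{itemize}
\item[(a)] If $\G$ satisfies Assumption B, then as $n\to\infty$,
\[
(E_n(g))_{g\in\G}\overset{\mathcal D}{\longrightarrow}(E(g))_{g\in\G}\quad\text{in }\ell^\infty(\G).
\]
Here $E$ is a centered Gaussian process with uniformly $d_2$-continuous paths and covariance $\Cov(E(g),E(g'))=\lim_{n\to\infty}\E[E_n(g)E_n(g')]$.
\item[(b)] Suppose that $f(\omega)$ is positive definite for all $\omega$, and let $\G\subseteq\Hs_m$ be bounded. If $E_n$ converges weakly in $\ell^\infty(\G)$ to a tight limit, then $\G$ satisfies Assumption B.
\end{itemize}
In particular, for $f$ and $\G$ as in (b), the functional central limit theorem holds for $Y$ if and only if it holds for standard Gaussian white noise in $\R^m$.
\end{theorem}

The proof also gives finite-sample bounds.

\begin{theorem}\label{thm:max}
Let Assumption A hold and let $n\in\N$.
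\begin{itemize}
\item[(a)] For every bounded $\G\subseteq\HH_m$,
\[
\Big\|\sup_{g\in\G}|E_n(g)|\Big\|_{L^2}\le\CC\,\nn Y^2\,\chi_n(\G).
\]
\item[(b)] For every $u\ge1$ there is an event $\Omega_{n,u}$ with $\P(\Omega_{n,u})\ge1-u^{-2}$ such that for all $g\in\HH_m$ and all $x\ge1$,
\[
\P\left(|E_n(g)|>\CC u\nn Y^2\Big(\sqrt x\,\|g\|_2+\frac x{\sqrt n}\|V_ng\|_\infty\Big),\ \Omega_{n,u}\right)\le e^{-x}.
\]
\end{itemize}
\end{theorem}

We outline the argument. By \eqref{eq:dec}, $Y$ is a superposition of sums of independent blocks, and we need bounds which do not depend on the block length. After decoupling and symmetrization, the quadratic form becomes a Rademacher chaos. Its large deviations are governed by linear combinations of the blocks with bounded coefficients. Lemma~\ref{lem:Lambda} controls the Fourier transforms of all these combinations at once, with four moments and no logarithmic loss. It is related to the $\Lambda(p)$ theorem of \citet{Bo} and to the restricted isometry bounds of \citet{RV}. For the converse we compare $Y$ with a normalized sum of independent copies, which is nearly Gaussian, and absorb the errors by means of the upper bound.

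\begin{remark}\mbox{}
\begin{itemize}
\item[(a)] The event $\Omega_{n,u}$ depends neither on $g$ nor on $x$, so its probability is paid only once in a union bound. By \eqref{eq:V}, $\|V_ng\|_\infty$ may be replaced by $\|g\|_\infty$ or by $\sqrt n\|g\|_2$. The event cannot be omitted, since $E_n(g)$ need not have any moment beyond the second.
\item[(b)] For i.i.d.\ $Y$ and $g$ equal to the identity matrix, the central limit theorem for $E_n(g)$ already requires $\E\|Y_0\|^4<\infty$.
\end{itemize}
\end{remark}

Finally, we show what happens without Assumption A(b). Both processes below are weak white noises. Note that a class with one element satisfies Assumption B.

\begin{proposition}\label{prop:sharp}
Let $m=1$.
\begin{itemize}
\item[(a)] Let $r_\ell\downarrow0$ with $\sum_\ell\ell^{-1/2}r_\ell=\infty$. There is a bounded stationary martingale difference sequence, which is a function of i.i.d.\ innovations with $\nu_\ell=O(r_\ell)$, such that $(E_n(1))_{n\in\N}$ is not tight.
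\item[(b)] There are a stationary ergodic martingale difference sequence with moments of all orders and a class $\G\subseteq\Hs_1$ satisfying Assumption B such that the finite-dimensional distributions of $(E_n(g))_{g\in\G}$ have Gaussian limits, but $(\sup_{g\in\G}|E_n(g)|)_{n\in\N}$ is not tight.
\end{itemize}
\end{proposition}

\section{Applications}\label{sec:appl}

\subsection{Goodness-of-fit statistics for weak ARMA models}

\begin{corollary}
Let $Y$ be a causal multivariate ARMA process driven by a weak white noise which satisfies Assumption A. Then $E_n\overset{\mathcal D}{\longrightarrow}E$ in $\ell^\infty(\G)$ for every class $\G$ satisfying Assumption B. If $f$ is positive definite and $g_t:=f^{-1}\1_{[-t,t]}$, then the self-normalized Grenander--Rosenblatt and Cram\'er--von Mises statistics satisfy
\[
\sup_{t\in[0,\pi]}|E_n(g_t)|\overset{\mathcal D}{\longrightarrow}\sup_{t\in[0,\pi]}|E(g_t)|,\qquad\int_0^\pi E_n(g_t)^2\,dt\overset{\mathcal D}{\longrightarrow}\int_0^\pi E(g_t)^2\,dt .
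\]
\end{corollary}
\begin{proof}
Combine Example~\ref{ex:models}(b) with Theorem~\ref{thm:fclt}(a). The class $\{g_t:t\in[0,\pi]\}$ has covering numbers $O(\varepsilon^{-2})$, so Example~\ref{ex:classes}(a) and the continuous mapping theorem apply.
\end{proof}

\subsection{Lag-window estimators}

Let $\overline\Gamma_n(h)=\int_{-\pi}^\pi I_n(\omega)e^{ih\omega}d\omega$ be the sample autocovariance function. For a bandwidth $B$ and weights $k_h\in[-1,1]$, put $\wh f_{n,B}(\theta)=\frac1{2\pi}\sum_{|h|\le B}k_h\overline\Gamma_n(h)e^{-ih\theta}$.

\begin{corollary}
Let Assumption A hold. Then for all integers $2\le B\le n$,
\begin{align*}
\Big\|\sup_\theta\|\wh f_{n,B}(\theta)-\E\wh f_{n,B}(\theta)\|\Big\|_{L^2}&\le\CC\nn Y^2\Big(\sqrt{\frac{B\log B}n}+\frac{B\log B}n\Big),\\
\Big\|\max_{|h|<n}\|\overline\Gamma_n(h)-\E\overline\Gamma_n(h)\|\Big\|_{L^2}&\le\CC\nn Y^2\sqrt{\frac{\log n}n}.
\end{align*}
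\end{corollary}
\begin{proof}
A class with $M\ge2$ elements has $\chi_n\le\CC(\sqrt{\log M}\max\|g\|_2+n^{-1/2}\log M\max\|g\|_\infty)$. By Bernstein's inequality for trigonometric polynomials, the supremum over $\theta$ is at most twice the maximum over $8B$ equidistant points. The real and imaginary parts of the entries of $\wh f_{n,B}(\theta)$ have the form $\int\tr(gI_n)$ with $g\in\HH_m$, $\|g\|_2^2\le3B$ and $\|g\|_\infty\le3B$. Theorem~\ref{thm:max}(a) gives the first bound. For the second, use at most $2m^2n$ functions bounded by one.
\end{proof}

The rates $\sqrt{B\log B/n}$ and $\sqrt{\log n/n}$ were obtained by \citet[Theorem~4 and Lemma~6]{XW} under different dependence conditions. They assume more than four moments and, for the first rate, $B=O(n^\gamma)$ with a suitable $\gamma<1$.

\section{Proofs}\label{sec:proofs}

For sequences $x,y$ in $\R^m$ and $g\in\HH_m$ define $\wt x(\omega)=\sum_{t=1}^nx_te^{-it\omega}$ and
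\[
Q_g(x,y):=\sum_{s,t=1}^ny_t^\top\wh g_{s-t}\,x_s=\frac1{2\pi}\int_{-\pi}^\pi\wt y(\omega)^Hg(\omega)\wt x(\omega)\,d\omega .
\]
The dependence on $n$ is suppressed. We have $Q_g=Q_{V_ng}$ and
\[
E_n(g)-\E E_n(g)=n^{-1/2}\big(Q_g(Y,Y)-\E Q_g(Y,Y)\big).
\]
We first treat sums of independent blocks and then pass to processes satisfying Assumption A.

\subsection{The maximal inequality for independent blocks}

\subsubsection{Preliminaries}

Let $\mathcal Q=\{4,8,16,\ldots\}$. For $q\in\mathcal Q$, call $g\in\HH_m$ \emph{$q$-admissible} if
\[
\|g\|_\infty\le1\quad\text{and}\quad n\|g\|_2^2\le q .
\]
A \emph{test family} $\mathcal T=(\mathcal T_q)_{q\in\mathcal Q}$ consists of sets $\mathcal T_q$ of $q$-admissible functions with $|\mathcal T_q|\le e^q$, only finitely many of which are nonempty. For a random linear functional $\Phi$ on $\HH_m$ define the seminorm
\[
\tn\Phi:=\sup_{\mathcal T}\Big\|\max_{q\in\mathcal Q}\max_{g\in\mathcal T_q}\frac{|\Phi(g)|}q\Big\|_{L^2}.
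\]
We write $Q(x,y)$ for the functional $g\mapsto Q_g(x,y)$.

\begin{lemma}\label{lem:chain}
If $\Phi(g)$ depends only on $(\wh g_h)_{|h|<n}$, then for every bounded $\G\subseteq\HH_m$,
\[
\Big\|\sup_{g\in\G}|\Phi(g)|\Big\|_{L^2}\le\CC\sqrt n\,\tn\Phi\,\chi_n(\G).
\]
\end{lemma}
\begin{proof}
By continuity of $\Phi$ and monotone convergence, it suffices to bound the maximum over a finite set $S\subseteq V_n\G$. Take sequences of partitions which attain $\gamma_2(S,d_2)$ and $\gamma_1(S,d_\infty)$ up to a factor $2$. Their common refinement at level $k$ has at most $2^{2^{k+1}}\le e^{q_k}$ cells, where $q_k=2^{k+2}$. Choose a point in each cell, and let $\pi_k(p)$ be the point chosen in the cell of $p$. Then $\pi_k(p)=p$ for large $k$.

Put $u_0(p)=\pi_0(p)$ and $u_k(p)=\pi_k(p)-\pi_{k-1}(p)$ for $k\ge1$. The map $u_k$ takes at most $e^{q_k}$ values. Dividing each nonzero value $u$ by $\|u\|_\infty+\sqrt{n/q_k}\|u\|_2$ yields a test family. If $W$ is the corresponding maximum in the definition of $\tn\Phi$, then for all $p\in S$,
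\[
|\Phi(p)|\le W\sum_{k\ge0}\big(q_k\|u_k(p)\|_\infty+\sqrt{nq_k}\,\|u_k(p)\|_2\big)\le\CC W\sqrt n\,\chi_n(\G).
\]
For the term $k=0$ we used \eqref{eq:V}.
\end{proof}

For the rest of this subsection $m=1$. A \emph{block sum} is a finite sum $\sum_bU_b$ of independent centered random vectors in $\R^n$ which are supported on disjoint deterministic sets $J_b\subseteq\{1,\ldots,n\}$ and satisfy $\E\|U_b\|^4\le1$. The sizes of the sets and the dependence within a block are arbitrary.

\subsubsection{A uniform bound for linear combinations of blocks}

For complex functions put $\langle z,\phi\rangle=\operatorname{Re}\frac1{2\pi}\int_{-\pi}^\pi\bar z\phi\,d\omega$. Entropy bounds of the following kind go back to \citet{Ca} and \citet{BPST}. We give a direct proof by a weighted form of the perceptron argument of \citet{Zh}.

\begin{lemma}\label{lem:entropy}
Let $(\phi_b)$ be a finite family in $\mathcal L^4$, let $\tau^4=\sum_b\|\phi_b\|_4^4$ and let $v>0$. There is a set $\mathcal M\subseteq\mathcal L^{4/3}$ with $\log|\mathcal M|\le\CC(\tau/v)^{4/3}$ such that for each $z$ with $\|z\|_{4/3}\le1$ some $z_0\in\mathcal M$ satisfies $\max_b|\langle z-z_0,\phi_b\rangle|\le v$.
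\end{lemma}
\begin{proof}
We may assume that all $\phi_b\ne0$. The function $H(\phi)=\frac12\|\phi\|_4^2$ has gradient $H'(\phi)=|\phi|^2\phi/\|\phi\|_4^2$, with $H'(0)=0$. Its second derivative in direction $\psi$ is at most $3\|\psi\|_4^2$, so
\[
H(\phi+\psi)\le H(\phi)+\langle H'(\phi),\psi\rangle+\tfrac32\|\psi\|_4^2 .
\]
Put $\psi_b=v\phi_b/(3\|\phi_b\|_4^2)$ and $c_b=v^2/(6\|\phi_b\|_4^2)$. The potential $\Pi(\phi)=H(\phi)-\langle z,\phi\rangle$ satisfies $\Pi(0)=0$ and $\Pi\ge-1/2$. If $|\langle z-H'(\phi),\phi_b\rangle|>v$ for some $b$, then $\Pi(\phi\pm\psi_b)\le\Pi(\phi)-c_b$ for a suitable sign.

Start at $\phi=0$ and repeat this step as long as possible. The procedure stops at some $\phi=\sum_bk_b\psi_b$ with integers $k_b$ satisfying $\sum_b|k_b|c_b\le1/2$, and $z_0=H'(\phi)$ has the required property. For every $\lambda>0$, the number of such integer vectors is at most
\[
e^{\lambda/2}\prod_b\sum_{k\in\Z}e^{-\lambda c_b|k|}\le\exp\Big(\frac\lambda2+\CC\sum_b(\lambda c_b)^{-2}\Big)\le\exp\Big(\frac\lambda2+\frac{\CC\tau^4}{\lambda^2v^4}\Big),
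\]
because $\log\coth(x/2)\le\CC x^{-2}$ for $x>0$. Choose $\lambda=(\tau/v)^{4/3}$.
\end{proof}

Let $\Theta_q$ be the set of real vectors $\theta$ with $\max_b|\theta_b|\le1$ and $\sum_b\theta_b^2\le q$.

\begin{lemma}\label{lem:Lambda}
For a block sum $\sum_bU_b$ define
\[
\Lambda:=\sup_{q\in\mathcal Q}\ \sup_{g\ q\text{-admissible}}\ \sup_{\theta\in\Theta_q}\ \frac1{\sqrt q}\Big\||g|^{1/2}\sum_b\theta_b\wt U_b\Big\|_2 .
\]
Then $\E\Lambda^2\le\CC$.
\end{lemma}
\begin{proof}
Let $(U_b')$ be an independent copy of $(U_b)$ and put $\tau^4=\sum_b(\|\wt U_b\|_4^4+\|\wt U_b'\|_4^4)$. Since $\|\wt U_b\|_4^4\le\|\wt U_b\|_\infty^2\|\wt U_b\|_2^2\le|J_b|\,\|U_b\|^4$, we have $\E\tau^4\le2n$. Write $x_b(z)=\langle z,\wt U_b\rangle$ and $y_b(z)=\langle z,\wt U_b'\rangle$. Let $T\ge0$ be the smallest number such that for all $z\in\mathcal L^{4/3}$ and $v>0$,
\begin{equation}\label{eq:count}
\#\{b:|x_b(z)|>v\}\le2\,\#\{b:|y_b(z)|\ge v/8\}+T\Big(\frac{2\tau\|z\|_{4/3}}v\Big)^{4/3}.
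\end{equation}
Both $\Lambda$ and $T$ are lower semicontinuous functions of the blocks, and hence measurable.

\emph{Step 1: a bound for $T$.} Exchanging $U_b$ and $U_b'$ with probability $1/2$, independently for each $b$, changes neither the joint law nor $\tau$. So we fix the vectors, with $\tau>0$, and use only the randomness of the exchanges. For $j\ge0$ let $v_j=2^{-j}\tau$. Let $\mathcal M_j$ be given by Lemma~\ref{lem:entropy} for the family of all $\wt U_b,\wt U_b'$ and accuracy $v_j/4$. It does not depend on the exchanges, and $\log|\mathcal M_j|\le\CC2^{4j/3}$. For $z_0\in\mathcal M_j$ put
\[
\Xi_j(z_0)=\sum_b\big(\1\{|x_b(z_0)|>v_j/2\}-2\cdot\1\{|y_b(z_0)|>v_j/2\}\big).
\]
The summands are independent. Each is either a nonpositive constant or uniform on $\{1,-2\}$. As $e^{1/3}+e^{-2/3}<2$, we get $\E e^{\Xi_j(z_0)/3}\le1$.

Let $\|z\|_{4/3}=1$. For $v\ge\tau$ the left side of \eqref{eq:count} vanishes. Otherwise choose $j$ with $v_j\le v<2v_j$, and let $z_0\in\mathcal M_j$ approximate $z$. Then $|x_b(z)|>v$ implies $|x_b(z_0)|>v_j/2$, and $|y_b(z_0)|>v_j/2$ implies $|y_b(z)|\ge v/8$. Since $2^j\le2\tau/v$, it follows that $T\le\sup_j\max_{z_0\in\mathcal M_j}2^{-4j/3}\Xi_j(z_0)_+$. The conditional probability of $\{T>s\}$ is therefore at most $\sum_{j\ge0}\exp((\CC-s/3)2^{4j/3})$. Consequently,
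\begin{equation}\label{eq:T}
\E[\tau^2T^{3/2}]\le\CC\,\E\tau^2\le\CC\sqrt n .
\end{equation}

\emph{Step 2: rearrangement.} Let a star denote the decreasing rearrangement of the absolute values. If $v$ exceeds both $8y^*_{\lceil k/4\rceil}(z)$ and $2\tau\|z\|_{4/3}(2T/k)^{3/4}$, the right side of \eqref{eq:count} is less than $k$. Hence
\[
x_k^*(z)\le8y^*_{\lceil k/4\rceil}(z)+4\tau\|z\|_{4/3}(T/k)^{3/4}.
\]
Let $g$ be $q$-admissible, let $\|\phi\|_2\le1$ and put $z=|g|^{1/2}\phi$. Then $\|z\|_2\le1$, and $\|z\|_{4/3}\le\|g\|_2^{1/2}\le(q/n)^{1/4}$ by H\"older's inequality. For $\theta\in\Theta_q$ we have $\theta_k^*\le\min\{1,\sqrt{q/k}\}$, and so $\sum_k\theta_k^*k^{-3/4}\le8q^{1/4}$. With the Cauchy--Schwarz inequality we obtain
\begin{equation}\label{eq:rearr}
\sum_b\theta_bx_b(z)\le\sqrt q\,\big(16\|y(z)\|+32\,n^{-1/4}\tau T^{3/4}\big).
\end{equation}
Put $z_t=\langle z,e^{-it\cdot}\rangle$. Since the sets $J_b$ are disjoint,
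\[
\E\|y(z)\|^2\le\sum_b\E\|U_b'\|^2\sum_{t\in J_b}z_t^2\le\|z\|_2^2\le1 .
\]
Integrate \eqref{eq:rearr} over $(U_b')$, and then take the supremum over $q,g,\theta$ and $\phi$. This gives $\Lambda\le16+32n^{-1/4}\E[\tau T^{3/4}\mid(U_b)]$, and \eqref{eq:T} completes the proof.
\end{proof}

\subsubsection{Decoupled forms}

\begin{lemma}\label{lem:decoupled}
If $X=\sum_bU_b$ and $X'=\sum_cU_c'$ are independent block sums, with possibly different supports $(J_b)$ and $(J_c')$, then $\tn{Q(X,X')}\le\CC$.
\end{lemma}
\begin{proof}
Symmetrizing twice, at the cost of a factor $4$, we may replace $Q_g(X,X')$ by $\epsilon^\top\mathsf B\epsilon'$. Here $\epsilon,\epsilon'$ are independent vectors of random signs and $\mathsf B_{bc}=Q_g(U_b,U_c')$. We condition on the blocks.

By \citet{DM}, for vectors $a_b$ in a space with norm $\mathsf N$,
\[
\Big\|\mathsf N\Big(\sum_b\epsilon_ba_b\Big)\Big\|_{L^q}\le\CC\Big(\E\,\mathsf N\Big(\sum_b\epsilon_ba_b\Big)+\sup_{\theta\in\Theta_q}\mathsf N\Big(\sum_b\theta_ba_b\Big)\Big).
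\]
Apply this first to $\epsilon$ on the real line. Then apply it to $\epsilon'$ with the norm $\mathsf N(a)=\sup_{\theta\in\Theta_q}\theta^\top a$, which lies between $\|a\|$ and $\sqrt q\|a\|$. The result is
\begin{equation}\label{eq:chaos}
\|\epsilon^\top\mathsf B\epsilon'\|_{L^q}\le\CC\Big(\sqrt q\,\|\mathsf B\|+\sup_{\theta,\theta'\in\Theta_q}\theta^\top\mathsf B\theta'\Big).
\end{equation}

Let $g$ be $q$-admissible. Put $\sigma_s=\|U_b\|$ for $s\in J_b$ and $\sigma_s=0$ elsewhere, and let $M^4=n^{-1}\sum_s\sigma_s^4$. Then $\E M^4\le1$. Define $\sigma',M',\Lambda'$ from $X'$ in the same way. By the Cauchy--Schwarz inequality,
\[
\|\mathsf B\|^2\le\sum_{s,t}\wh g_{s-t}^{\,2}\,\sigma_s^2\sigma_t'^2\le n\|g\|_2^2M^2M'^2\le qM^2M'^2,\qquad
\theta^\top\mathsf B\theta'=Q_g\Big(\sum_b\theta_bU_b,\sum_c\theta_c'U_c'\Big)\le q\Lambda\Lambda' .
\]
Thus \eqref{eq:chaos} is at most $qW$, where $W=\CC(MM'+\Lambda\Lambda')$ depends neither on $q$ nor on $g$. By Markov's inequality, the maximum of $|\epsilon^\top\mathsf B\epsilon'|/q$ over a test family exceeds $sW$ with conditional probability at most $\sum_{q\in\mathcal Q}(e/s)^q\le\CC s^{-4}$ for $s\ge2e$. Its conditional second moment is hence at most $\CC W^2$. Finally, $\E W^2\le\CC$ by independence and Lemma~\ref{lem:Lambda}.
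\end{proof}

\subsection{Proof of Theorem \ref{thm:max}}

\begin{proposition}\label{prop:bilinear}
If the $\R^m$-valued processes $X$ and $Y$ satisfy Assumption A with the same innovations, then
\[
\tn{Q(X,Y)-\E Q(X,Y)}\le\CC\nn X\nn Y .
\]
\end{proposition}
\begin{proof}
\emph{Step 1: reductions.} Each matrix entry of a test family forms a scalar test family, so let $m=1$. By \eqref{eq:dec} and bilinearity we may assume that $X$ and $Y$ have ranges $\ell,\ell'\in\mathcal D$ and satisfy $\|X_0\|_{L^4}^2\le1/\ell$ and $\|Y_0\|_{L^4}^2\le1/\ell'$. We have to prove the bound $\CC$. Replacing $g$ by $g(-\,\cdot)$ interchanges the two arguments of $Q_g$, so let $\ell\le\ell'$.

Define $J_i=((i-1)\ell,i\ell]\cap\{1,\ldots,n\}$ and $\mathcal K_b=((b-1)\ell',b\ell']\cap\{1,\ldots,n\}$. When $i$ runs through one residue class modulo $3$, the vectors $X\1_{J_i}$ form a block sum. The same holds for the vectors $Y\1_{\mathcal K_b}$. At the cost of a factor $9$ we replace each of $X$ and $Y$ by one of these three block sums. Write $X=\sum_iu_i$ with $u_i$ supported on $J_i$, and put
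\[
A_b=X\1_{\mathcal K_b}=\sum_{i:J_i\subseteq\mathcal K_b}u_i,\qquad B_b=Y\1_{\mathcal K_b}.
\]
Then $\E\|B_b\|^4\le1$, and $(A_b,B_b)$ is a function of the $\eta_t$ with $(b-2)\ell'<t\le(b+1)\ell'$.

\emph{Step 2: distant blocks.} We adapt the standard decoupling by random selectors \citep[cf.][]{dG}. Let $(\iota_b)$ be i.i.d.\ uniform on $\{0,1\}$ and independent of the innovations. Let $I$ be the set of $b$ with $\iota_{b-1}=\iota_b=\iota_{b+1}=1$, and $I'$ the set of $b$ with $\iota_{b-1}=\iota_b=\iota_{b+1}=0$. Then $\P(b\in I,c\in I')=2^{-6}\1\{|b-c|\ge3\}$, and so
\[
\sum_{|b-c|\ge3}Q(A_b,B_c)=64\,\E_\iota\,Q\Big(\sum_{b\in I}A_b,\sum_{c\in I'}B_c\Big).
\]
For fixed $\iota$, the two arguments on the right are independent block sums. The left side is therefore centered, and its seminorm is at most $\CC$ by Lemma~\ref{lem:decoupled}.

\emph{Step 3: a self-normalized bound.} Put $s_b^2=\sum_{i:J_i\subseteq\mathcal K_b}|J_i|\,\|u_i\|^2$ and $R_b=s_b+|\mathcal K_b|^{1/2}$. Then $\|s_b\|_{L^4}^2\le|\mathcal K_b|$. We claim that for all $\omega$ and $\lambda\ge0$,
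\begin{equation}\label{eq:self}
\E\big(|\wt A_b(\omega)|-\lambda R_b\big)_+^4\le\CC e^{-\lambda^2/2}|\mathcal K_b|^2 .
\end{equation}
Let primes denote an independent copy, and put $\varsigma^2=\sum_{i:J_i\subseteq\mathcal K_b}|\wt u_i(\omega)-\wt u_i'(\omega)|^2$. Then $\varsigma\le s_b+s_b'$, so the expectation of $\varsigma$ over the copy is at most $R_b$. By Jensen's inequality, the left side of \eqref{eq:self} is at most $\E(|\wt A_b(\omega)-\wt A_b'(\omega)|-\lambda\varsigma)_+^4$. The differences $\wt u_i(\omega)-\wt u_i'(\omega)$ are independent and symmetric. Given these differences up to their signs, Hoeffding's inequality for the real and imaginary parts bounds the probability of $\{|\wt A_b(\omega)-\wt A_b'(\omega)|>s\varsigma\}$ by $4e^{-s^2/2}$. Integration gives the bound $\CC e^{-\lambda^2/2}\E\varsigma^4$, and \eqref{eq:self} follows.

For $q\in\mathcal Q$ split $\wt A_b=\alpha_{b,q}+\beta_{b,q}$, where $\alpha_{b,q}=\wt A_b\1\{|\wt A_b|^2\le32qR_b^2\}$. Then $|\beta_{b,q}|\le2(|\wt A_b|-\sqrt{8q}\,R_b)_+$. A geometric sum and \eqref{eq:self} give, for every $\omega$,
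\begin{equation}\label{eq:ab}
\sum_{q\in\mathcal Q}\frac{|\alpha_{b,q}(\omega)|^2}q\le64R_b^2,\qquad\|\beta_{b,q}(\omega)\|_{L^4}^2\le\CC e^{-2q}|\mathcal K_b| .
\end{equation}

\emph{Step 4: neighboring blocks.} The remaining terms $Q(A_b,B_{b+j})$, $|j|\le2$, fall into $25$ groups, according to $j$ and the residue of $b$ modulo $5$. Within a group they are independent. After centering and symmetrization it remains to bound, for one group and with independent signs $\epsilon_b$,
\[
\sum_b\epsilon_bQ_g(A_b,B_{b+j})=\Phi_q(g)+\Psi_q(g).
\]
Here $\Phi_q(g)=\frac1{2\pi}\int_{-\pi}^\pi g\sum_b\epsilon_b\alpha_{b,q}\overline{\wt B_{b+j}}\,d\omega$, and $\Psi_q$ is defined in the same way from $\beta_{b,q}$. Fix a test family. The Cauchy--Schwarz inequality, the bound $\|g\|_2^2\le q/n$ and \eqref{eq:ab} yield
\[
\E\max_q\max_{g\in\mathcal T_q}\frac{|\Phi_q(g)|^2}{q^2}\le\sum_q\frac1{qn}\sum_b\E\|\alpha_{b,q}\wt B_{b+j}\|_2^2\le\frac{64}n\sum_b\E\big[R_b^2\|B_{b+j}\|^2\big]\le\frac\CC n\sum_b|\mathcal K_b|\le\CC .
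\]
For a single $g\in\mathcal T_q$, the second part of \eqref{eq:ab} gives
\[
\E|\Psi_q(g)|^2\le\sum_b\E\big[\|g\beta_{b,q}\|_2^2\,\|B_{b+j}\|^2\big]\le\CC e^{-2q}\|g\|_2^2\sum_b|\mathcal K_b|\le\CC qe^{-2q}.
\]
Since $|\mathcal T_q|\le e^q$, the sum of these bounds over $g\in\mathcal T_q$ and $q\in\mathcal Q$ is at most $\CC$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
Let $\Phi=Q(Y,Y)-\E Q(Y,Y)$. Proposition~\ref{prop:bilinear} gives $\tn\Phi\le a:=\CC\nn Y^2$. Part (a) follows from Lemma~\ref{lem:chain} and Lemma~\ref{lem:bias}(b).

For (b), start with the whole sample space $\Omega$ and go through $q=4,8,\ldots$ in turn. As long as there is a $q$-admissible $g$ with $\P(|\Phi(g)|>auq,\,\Omega)>e^{-q}$, put $g$ into $\mathcal T_q$ and remove the event $\{|\Phi(g)|>auq\}$ from $\Omega$. Each step removes probability greater than $e^{-q}$, so level $q$ ends with $|\mathcal T_q|\le e^q$. After any finite number of levels we have a test family. By Markov's inequality, the removed probability never exceeds $u^{-2}$.

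Let $\Omega_{n,u}$ be what remains after all levels. Then $\P(\Omega_{n,u})\ge1-u^{-2}$, and $\P(|\Phi(g)|>auq,\,\Omega_{n,u})\le e^{-q}$ for every $q$ and every $q$-admissible $g$. Given $g\ne0$ and $x\ge1$, choose $q\in\mathcal Q\cap[x,4x]$ and apply this to $V_ng/(\|V_ng\|_\infty+\sqrt{n/q}\,\|g\|_2)$. The bias is again covered by Lemma~\ref{lem:bias}(b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:fclt}(a)}\label{sec:suff}

Fix $g\in\HH_m$. For $\ell\in\mathcal D$ put $X=Y^{\le\ell}$, $p=V_\ell g$ and $T_{n,\ell}=n^{-1/2}(Q_p(X,X)-\E Q_p(X,X))$. Up to an error of order $n^{-1/2}$ in $L^2$, this is the centered and normalized partial sum of the sequence $\sum_hX_t^\top\wh p_hX_{t+h}$. That sequence is stationary, finitely dependent and square-integrable. Hence $T_{n,\ell}\overset{\mathcal D}{\longrightarrow}\mathcal N(0,\sigma_\ell^2)$ and $\E T_{n,\ell}^2\to\sigma_\ell^2$ for some $\sigma_\ell\ge0$.

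Since $\chi_n(\{g\})=\|g\|_2$, Proposition~\ref{prop:bilinear} and Lemmas~\ref{lem:chain} and~\ref{lem:bias} give, for large $\ell$,
\[
\limsup_{n\to\infty}\|E_n(g)-T_{n,\ell}\|_{L^2}\le\CC\nn Y\big(\nn{Y-X}\|g\|_2+\nn Y\|g-p\|_2\big).
\]
The right side tends to $0$ as $\ell\to\infty$. So $\sigma_\ell$ has a limit $\sigma$, and we have $\E E_n(g)^2\to\sigma^2$ and $E_n(g)\overset{\mathcal D}{\longrightarrow}\mathcal N(0,\sigma^2)$. By linearity, the finite-dimensional distributions of $E_n$ on $\HH_m$ converge to those of a centered Gaussian process $E$ with the stated covariance, and
\begin{equation}\label{eq:metric}
\|E(g)-E(g')\|_{L^2}\le\CC\nn Y^2\|g-g'\|_2 .
\end{equation}
Under Assumption B, Theorem~\ref{thm:max}(a) applied to $\G_\delta$ shows that $E_n$ is asymptotically uniformly equicontinuous on the totally bounded space $(\G,d_2)$. The assertion follows from \citet[Theorems~1.5.4 and 1.5.7, Addendum~1.5.8]{vW}.\qed

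\subsection{Proof of Theorem \ref{thm:fclt}(b)}

Let $\G\subseteq\Hs_m$ be bounded, so that $Q_g(x,y)=Q_g(y,x)$ for $g\in\G$. We abbreviate $\rho=\rho(\G)$ and $\chi_n=\chi_n(\G)$. For a random sequence $X$ with independent copy $X'$, define
\[
S_n(X):=\frac1{\sqrt n}\,\E\sup_{g\in\G}|Q_g(X,X)-\E Q_g(X,X)|,\qquad D_n(X):=\frac1{\sqrt n}\,\E\sup_{g\in\G}|Q_g(X,X')| .
\]
Let $Z$ be standard Gaussian white noise in $\R^m$. We bound $\chi_n$ in turn by $D_{4n}(Z)$, $D_{4n}(Y)$ and $S_{4n}(Y)$, up to error terms. No constant in this subsection depends on $n$ or $\G$.

\begin{lemma}\label{lem:gauss}
$\chi_n\le\CC(\rho+D_{4n}(Z))$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:tal} it suffices to bound $w_n(\G)$. Let $W_s,W_s'$, $s=1,\ldots,16n$, be independent standard complex Gaussian vectors in $\mathbb C^m$. Their transforms $\zeta_k=(16n)^{-1/2}\sum_sW_se^{-is\omega_k}$ and $\zeta_k'$ have the same joint law. For fixed coordinates $a,b$, the products $\overline{\zeta_k'[a]}\zeta_k[b]$ are independent, and their law is invariant under conjugation. Twice their real part has characteristic function $(1+t^2)^{-1}$, and thus the law of $\xi_k$. Treating the real and imaginary part of each matrix entry separately and using Jensen's inequality, we find
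\[
\sqrt n\,w_n(\G)\le\CC\,\E\sup_{g\in\G}\Big|\sum_k\zeta_k'^HV_ng(\omega_k)\zeta_k\Big|=\CC\,\E\sup_{g\in\G}\Big|\sum_{s,t=1}^{16n}W_t'^H\,\wh{(V_ng)}_{[s-t]}W_s\Big| .
\]
Here $[s-t]$ is the representative of $s-t$ modulo $16n$ in $(-8n,8n]$.

Cut the cycle $\{1,\ldots,16n\}$ into eight arcs of length $2n$. Only pairs of equal or adjacent arcs contribute. By Jensen's inequality, each pair contributes at most $\E\sup_g|\sum_{s,t=1}^{4n}W_t'^H\wh{(V_ng)}_{s-t}W_s|$. The function $V_ng$ is a signed average of translates $g(\cdot-\theta)$ with total weight at most $3$. A translation multiplies $\wh g_{s-t}$ by $e^{-i(s-t)\theta}$, and this factor can be absorbed into $W_s$ and $W_t'$ without changing their law. So $V_ng$ may be replaced by $g$, at the cost of a factor $3$. Splitting $W$ and $W'$ into real and imaginary parts finishes the proof.
\end{proof}

Next let $X$ satisfy Assumption A and have range $\ell$. Group the innovations into $\Upsilon_b=(\eta_t:2(b-1)\ell<t\le2b\ell)$, $b\in\Z$. Each $X_t$ is then a function of two consecutive groups. Define the random sequences
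\[
U_b:=\E[X\mid\Upsilon_b,\Upsilon_{b+1}],\qquad X^\circ:=\sum_bU_b^\circ,
\]
where the $U_b^\circ$ are independent and $U_b^\circ$ has the law of $U_b$. Each $U_b$ is supported on an interval of $6\ell$ time points, and these intervals are disjoint for indices at distance at least $3$. For $I\subseteq\Z$ let $\E^I$ be the conditional expectation given $\Upsilon_b,\Upsilon_{b+1}$, $b\in I$. If the elements of $I$ have mutual distance at least $3$, then the groups of any $X_t$ meet at most one of these pairs. Hence
\begin{equation}\label{eq:cond}
\E^IX=\sum_{b\in I}U_b\overset{\mathcal D}=\sum_{b\in I}U_b^\circ .
\end{equation}

\begin{lemma}\label{lem:circ}\mbox{}
\begin{itemize}
\item[(a)] $D_n(X^\circ)\le9D_n(X)$ and $D_n(X)\le36D_n(X^\circ)$. The covariance matrix of $(X_1^\circ,\ldots,X_n^\circ)$ dominates that of $(X_1,\ldots,X_n)$.
\item[(b)] $D_n(X^\circ)\le\CC S_n(X)+K_X\rho$, where $K_X$ depends on $X$ but $\CC$ does not.
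\end{itemize}
\end{lemma}
\begin{proof}
(a) We have
\begin{equation}\label{eq:tele}
X=\sum_b\big(U_b-\E[U_b\mid\Upsilon_{b+1}]\big).
\end{equation}
Indeed, if $X_t$ is a function of $\Upsilon_c,\Upsilon_{c+1}$, then the summands $b=c$ and $b=c+1$ contribute $X_t-\E[X_t\mid\Upsilon_{c+1}]$ and $\E[X_t\mid\Upsilon_{c+1}]$, and all others vanish at $t$.

Split $X^\circ$ and \eqref{eq:tele} into residue classes modulo $3$. By \eqref{eq:cond} and Jensen's inequality, $\E\mathsf N(X^\circ)\le3\E\mathsf N(X)$ and $\E\mathsf N(X)\le6\E\mathsf N(X^\circ)$ for every seminorm $\mathsf N$ of the first $n$ terms. Apply this to each argument of $Q_g$. The summands in \eqref{eq:tele} are reverse martingale differences, and the covariance of each is dominated by that of $U_b$. This proves the last claim.

(b) Let $I,I'$ be disjoint, and let the elements of $I\cup I'$ have mutual distance at least $4$. Then
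\begin{equation}\label{eq:double}
(\E^{I\cup I'}-\E^I-\E^{I'}+\E)\,Q_g(X,X)=2Q_g(\E^IX,\E^{I'}X).
\end{equation}
To see this, we check that the operator on the left maps $X_sX_t^\top$ to $\E^IX_s\,\E^{I'}X_t^\top+\E^{I'}X_s\,\E^IX_t^\top$. If $X_s$ and $X_t$ use disjoint pairs of groups, the conditional expectations factorize and \eqref{eq:cond} applies. Otherwise they use at most three consecutive groups. These avoid the groups belonging to $I$ or those belonging to $I'$, and both expressions vanish.

From \eqref{eq:cond} and \eqref{eq:double} we obtain, with an independent copy $(U_c^{\circ\prime})$,
\[
\E\sup_{g\in\G}\Big|\sum_{b\in I,\,c\in I'}Q_g(U_b^\circ,U_c^{\circ\prime})\Big|\le\tfrac32\sqrt n\,S_n(X).
\]
Now take i.i.d.\ labels $\iota_b$, uniform on $\{0,1,2\}$. Let $I$ and $I'$ consist of those $b$ for which $(\iota_b,\ldots,\iota_{b+3})$ equals $(1,0,0,0)$ and $(2,0,0,0)$, respectively. Then $\P(b\in I,c\in I')=3^{-8}\1\{|b-c|\ge4\}$. Averaging over the labels shows that the pairs with $|b-c|\ge4$ contribute at most $\CC S_n(X)$ to $D_n(X^\circ)$.

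At most $\CC n$ pairs with $|b-c|\le3$ contribute. As random elements of the dual of the Hilbert space $\HH_m$, the functionals $Q(U_b^\circ,U_c^{\circ\prime})$ are pairwise orthogonal in $L^2$, and their second moments are at most $K_X$. So the norm of their sum has expectation at most $K_X\sqrt n$.
\end{proof}

\begin{lemma}\label{lem:compare}
Let Assumption A hold and let $f$ be positive definite. For every $\varepsilon>0$ there is a constant $K_\varepsilon$, depending also on $Y$, such that
\begin{itemize}
\item[(a)] $D_n(Y)\le\CC S_n(Y)+K_\varepsilon\rho+\varepsilon\chi_n$,
\item[(b)] $D_n(Z)\le K_\varepsilon D_n(Y)+\varepsilon\chi_n$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $X=Y^{\le\ell}$ and $\Delta_\ell=(\nn Y+\nn X)\nn{Y-X}$. By Lemma~\ref{lem:bias}(a), $\Delta_\ell\to0$. Independent copies of $Y$ are functions of one sequence of product innovations. Hence Proposition~\ref{prop:bilinear} and Lemma~\ref{lem:chain} give
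\begin{equation}\label{eq:approx}
|D_n(Y)-D_n(X)|+|S_n(Y)-S_n(X)|\le\CC\Delta_\ell\chi_n .
\end{equation}
Together with Lemma~\ref{lem:circ}, this yields $D_n(Y)\le\CC S_n(Y)+K_X\rho+\CC\Delta_\ell\chi_n$, and (a) follows.

For (b), let $Y^{[k]}$ be $k^{-1/2}$ times the sum of $k$ independent copies of $Y$, and let $X^{[k]}=(Y^{[k]})^{\le\ell}$. By bilinearity, $D_n(Y^{[k]})\le kD_n(Y)$. For i.i.d.\ centered vectors $v_i$ we have $\E\|\sum_{i\le k}v_i\|^4\le3k^2\E\|v_1\|^4$. So passing to normalized sums increases $\nn\cdot$ by a factor of at most $3^{1/4}$, and \eqref{eq:approx} holds for $Y^{[k]}$ and $X^{[k]}$ uniformly in $k$. With Lemma~\ref{lem:circ}(a),
\begin{equation}\label{eq:k}
D_n\big((X^{[k]})^\circ\big)\le9kD_n(Y)+\CC\Delta_\ell\chi_n .
\end{equation}

The independent summands $U_b^{[k]}$ of $(X^{[k]})^\circ$ are normalized sums of $k$ copies of $U_b$. Up to a shift, $U_b$ is a vector of dimension $6\ell m$ whose law does not depend on $b$. We use the central limit theorem, with convergence of fourth moments. It provides centered Gaussian vectors $G_b$ with the covariance of $U_b$ such that the pairs $(U_b^{[k]},G_b)$ are independent and $\|U_b^{[k]}-G_b\|_{L^4}\le\kappa_k$. Here $\kappa_k\to0$ as $k\to\infty$ for fixed $\ell$.

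Put $G=\sum_bG_b$. Each coordinate of $G$, of $(X^{[k]})^\circ$ and of their difference is a sum of three multiples of block sums. The factors are at most $K_\ell$, $K_\ell$ and $\kappa_k$, respectively. Lemmas~\ref{lem:decoupled} and~\ref{lem:chain} therefore give
\begin{equation}\label{eq:G}
D_n(G)\le D_n\big((X^{[k]})^\circ\big)+K_\ell\kappa_k\chi_n .
\end{equation}
Let $c=\pi\min_\omega\lambda_{\min}(f(\omega))>0$. For large $\ell$, Lemmas~\ref{lem:bias}(a) and~\ref{lem:circ}(a) show that the first $n$ terms of $G$ have a covariance matrix of at least $c$ times the identity. They have the law of $\sqrt cZ$ plus an independent centered vector, so $cD_n(Z)\le D_n(G)$. Combine this with \eqref{eq:k} and \eqref{eq:G}, and choose first $\ell$ and then $k$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fclt}(b)]
Apply Lemma~\ref{lem:gauss}, then Lemma~\ref{lem:compare}(b) with a small $\varepsilon$, and then Lemma~\ref{lem:compare}(a) with a still smaller $\varepsilon$. This gives a constant $K$, depending only on $Y$, with
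\[
\chi_n\le K(\rho+S_{4n}(Y))+\tfrac1{16}\chi_{4n}.
\]
Suppose that for some $a,\varepsilon_0>0$,
\begin{equation}\label{eq:hyp}
\P\Big(\sup_{g\in\G}|E_n(g)|>a\Big)\le\varepsilon_0\quad\text{for all large }n .
\end{equation}
By Theorem~\ref{thm:max}(a) and the Cauchy--Schwarz inequality, $S_n(Y)\le2a+\CC\nn Y^2\sqrt{\varepsilon_0}\,\chi_n$ for these $n$. We fix $\varepsilon_0$, depending only on $Y$, so small that $\chi_n\le K(\rho+2a)+\frac18\chi_{4n}$ for all large $n$. By \eqref{eq:crude}, $8^{-j}\chi_{4^jn}\to0$ as $j\to\infty$. Iteration shows that, for every bounded class in $\Hs_m$, \eqref{eq:hyp} implies
\begin{equation}\label{eq:concl}
\limsup_{n\to\infty}\chi_n\le2K(\rho+2a).
\end{equation}

Now let $E_n$ converge weakly to a tight limit. Then \eqref{eq:hyp} holds for some $a$, so $\limsup_n\chi_n(\G)<\infty$. If $\G$ contains $2^{2^k}+1$ points at mutual distance greater than $\varepsilon$, then so does $V_n\G$ for large $n$, and $\gamma_2(V_n\G,d_2)\ge2^{k/2}\varepsilon$. Hence $\G$ is totally bounded.

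By Section~\ref{sec:suff}, the limit is the Gaussian process $E$. Being tight, it has uniformly continuous paths with respect to its $L^2$-semimetric \citep[Example~1.5.10]{vW}, and by \eqref{eq:metric} with respect to $d_2$. So for every $a>0$, \eqref{eq:hyp} holds for the class $\G_\delta$ once $\delta$ is small enough. Then \eqref{eq:concl} gives $\limsup_n\chi_n(\G_\delta)\le2K(\delta+2a)$, and Assumption B follows.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:bias}}

The $k$-th approximation error of $Y-Y^{\le\ell}$ is $\nu_{k\vee\ell}$. Hence $\nn{Y-Y^{\le\ell}}\le\CC\sum_{k\in\mathcal D,\,k\ge\ell}\sqrt k\,\nu_k\to0$.

Put $a_\ell=\sqrt\ell\,\|Y_0^{(\ell)}\|_{L^4}$, and let $f_{k\ell}$ be the cross-spectral density of $Y^{(k)}$ and $Y^{(\ell)}$. It is a trigonometric polynomial of degree at most $2(k\vee\ell)$. We have $\|f_{k\ell}(\omega)\|^2\le\tr f_{kk}(\omega)\,\tr f_{\ell\ell}(\omega)$, as well as $\tr f_{\ell\ell}\le a_\ell^2$ and $\|\tr f_{\ell\ell}\|_1\le a_\ell^2/\ell$. Thus
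\[
\|f_{k\ell}\|_\infty\le a_ka_\ell,\qquad\|f_{k\ell}\|_2\le a_ka_\ell\,(k\vee\ell)^{-1/2}.
\]
By \eqref{eq:dec}, the series $f=\sum_{k,\ell\in\mathcal D}f_{k\ell}$ converges uniformly, which proves (a).

The Fourier coefficients of $f-\E I_n$ are $\min\{1,|h|/n\}\wh f_h$. Therefore
\[
\sqrt n\,\|f-\E I_n\|_2\le\sum_{k,\ell\in\mathcal D}a_ka_\ell\min\Big\{\sqrt{\frac n{k\vee\ell}},\ 2\sqrt{\frac{k\vee\ell}n}\Big\}.
\]
This is at most $\CC\nn Y^2$ and tends to $0$ by dominated convergence, which proves (b).\qed

\subsection{Proof of Example \ref{ex:classes}}

We have $N(\varepsilon,V_n\G_\delta,d_2)\le N(\varepsilon,\G_\delta,d_2)\le N(\varepsilon/4,\G,d_2)^2$, and the first two numbers equal one for $\varepsilon\ge\delta$. So (a) follows from \eqref{eq:crude}.

For (b), let $\varepsilon_n=n^{-1/8}$ and let $\mathcal M\subseteq\G_\delta$ be an $\varepsilon_n$-net with $\log|\mathcal M|\le K\varepsilon_n^{-\kappa}$. With $\mathcal R=(\G_\delta)_{\varepsilon_n}$ we have $w_n(\G_\delta)\le w_n(\mathcal M)+w_n(\mathcal R)$. Lemma~\ref{lem:tal}, the entropy bound for $\gamma_2$ and uniform boundedness give
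\[
w_n(\mathcal M)\le K\big(\delta+\delta^{1-\kappa/2}+n^{-1/2}\varepsilon_n^{-\kappa}\big).
\]
Each $\xi_j$ has the law of $G_j(G_j'^2+G_j''^2)^{1/2}$ with independent standard normal variables. The expected maximum of the second factors is at most $\CC\sqrt{\log(2n)}$. The contraction principle and Dudley's entropy bound then give $w_n(\mathcal R)\le K\sqrt{\log(2n)}\,\varepsilon_n^{1-\kappa/2}\to0$. By Lemma~\ref{lem:tal}, $\limsup_n\chi_n(\G_\delta)\le K(\delta+\delta^{1-\kappa/2})$.\qed

\subsection{Proof of Proposition \ref{prop:sharp}}

Let $(Z_t)$ be i.i.d.\ standard normal.

(a) For $j\ge1$ put $c_j=\sum_{i\ge j}(r_i-r_{i+1})/\sqrt i\ge0$. Minkowski's inequality gives $\sum_{j\ge\ell}c_j^2\le r_\ell^2$, and $\sum_jc_j=\sum_ir_i(\sqrt i-\sqrt{i-1})=\infty$. With independent random signs $\epsilon_t$, define
\[
G_t=\sum_{j\ge1}c_jZ_{t-j},\qquad Y_t=\epsilon_t\sqrt{2+\sin G_t}.
\]
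This is a bounded martingale difference sequence with $\nu_\ell=O(r_\ell)$. We have $E_n(1)=n^{-1/2}T_n$, where $T_n=\sum_{t=1}^n\sin G_t$.

The autocovariances $\kappa_h$ of $G$ are nonnegative and not summable. So $s_n^2:=\operatorname{Var}(\sum_{t\le n}G_t)$ satisfies $s_n^2/n\to\infty$. Moreover, $\E[\sin G_0\sin G_h]=e^{-\kappa_0}\sinh\kappa_h\le\kappa_h$ and $\E[G_0\sin G_h]=e^{-\kappa_0/2}\kappa_h$. Thus $T_n/s_n$ is bounded in $L^2$, and its covariance with the standard normal variable $s_n^{-1}\sum_{t\le n}G_t$ equals $e^{-\kappa_0/2}$. If $E_n(1)$ were tight, $T_n/s_n$ would tend to $0$ in probability, and this covariance would tend to $0$. That is a contradiction.

(b) Let $U$ be uniformly distributed on the $2$-adic integers and independent of $(Z_t)$. Let $\sigma_t-1$ be the $2$-adic valuation of $U+t$. Then $\P(\sigma_0=k)=2^{-k}$, and $\{t:\sigma_t=k\}$ is a residue class modulo $2^k$. The sequence $Y_t=\sigma_tZ_t$ is a stationary martingale difference sequence with moments of all orders. It is ergodic, since $(\sigma_t)$ is ergodic and $(Z_t)$ is i.i.d.

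Put $L_k=2^{2^k}$ and $n_k=2^kL_k$. Let $\G$ consist of the functions
\[
g_{k,\theta}(\omega)=\frac2{k\sqrt{n_k}}\sum_{h=1}^{L_k-1}\cos(h\theta)\cos(2^kh\omega),\qquad k\ge2,\quad\theta\in\{2\pi j/L_k:1\le j\le L_k\}.
\]
Counting coefficients gives $\|g_{k,\theta}\|_2^2\le2^{1-k}k^{-2}$ and, for every $n$,
\[
\|V_ng_{k,\theta}\|_\infty\le\frac{4\min\{n,n_k\}}{k2^k\sqrt{n_k}}\le\frac{4\sqrt n}{k2^k}.
\]
So, with $q=2^k$, the $L_k\le e^q$ functions $kq(4\sqrt n)^{-1}V_ng_{k,\theta}$ are $q$-admissible. Let $E_n^Z$ be the empirical spectral process of $Z$. Proposition~\ref{prop:bilinear} gives $\sup_n\|\sup_{k,\theta}k|E_n^Z(g_{k,\theta})|\|_{L^2}\le\CC$. Hence $E_n^Z$ is uniformly small outside finite subsets of $\G$, and it converges in $\ell^\infty(\G)$ to a tight limit. By Theorem~\ref{thm:fclt}(b), $\G$ satisfies Assumption B.

We return to $Y$. Every linear combination $g$ of elements of $\G$ is a trigonometric polynomial with $\wh g_0=0$. Up to negligible boundary terms, $E_n(g)$ is the normalized partial sum of the stationary ergodic martingale differences $2Y_t\sum_{h\ge1}\wh g_hY_{t-h}$. The martingale central limit theorem gives Gaussian finite-dimensional limits. On the other hand,
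\[
E_{n_k}(g_{k,\theta})=\frac1{kn_k}\Big(\sum_{r=1}^{2^k}\Big|\sum_{j=0}^{L_k-1}Y_{r+2^kj}\,e^{ij\theta}\Big|^2-\sum_{t=1}^{n_k}Y_t^2\Big).
\]
Keep only the residue $r$ on which $\sigma_t=k$. For the $L_k/2-1$ frequencies $\theta\in(0,\pi)$, the squared moduli are $k^2L_k$ times independent standard exponential variables. Their maximum is $k^2n_k(\log2+o_\P(1))$. Since $\sum_{t\le n_k}Y_t^2=O_\P(n_k)$, we obtain $\sup_{g\in\G}|E_{n_k}(g)|\overset\P\longrightarrow\infty$ as $k\to\infty$.\qed

\end{document}
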